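# Waiting for the Worst Case: Exploration Time of Safety Filters in a Corridor with Colored Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Uncertainty-Aware Predictive Safety Filter (UPSi) requires worst-case reachable sets to stay where its learned model is certain, while its implementation substitutes probabilistic tubes. We bound what any such relaxation can gain on a corridor system from UPSi's model class. An agent must travel a distance $D$ at no more than unit speed, under a bounded autoregressive disturbance with pole $e^{-\lambda}$. The unknown part of the dynamics has an $\ell$-Lipschitz gradient.

Fix $\lambda$, the noise law and the state dimension $n\ge3$, and let $\ell\to\infty$ with $\sqrt{\log\ell}\ll D\le\ell$. Without risk, the optimal median number of steps is the superpolynomial quantity
$$M_0=\exp\Big((1+o(1))\tfrac{n+1}{4\lambda}\min\{\lambda D,\tfrac12\log\ell\}^2\Big),$$
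and a certainty-constrained filter attains this exponent. Any learner that accepts a fixed total violation probability $\delta<1/2$ still needs $M_0^{1/4-o(1)}$ steps. It needs $M_0^{1-o(1)}$ steps if $D\gg\log^2\ell$. For a range of intermediate lengths, risk does help, and the power $1/4$ is approached as $n$ grows. Finally, UPSi's sampled terminal set expansion, run with exact reachable sets and a fixed horizon, needs $\exp(\Omega(D^2))$ steps in the corridor even with a perfect model.

## 1 Introduction

A safety filter that learns its own model decides which data it will see. UPSi (Frauenknecht et al., 2026) admits an action only if every noise sequence keeps the system in a *certain set*, where the model is trusted. This supports a safety guarantee but leaves open how long exploration takes. The implementation of UPSi gives up the guarantee and uses a Gaussian level set as its tube, partly to explore more freely. Could a less conservative filter explore much faster and still be safe with high probability?

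We study this question for a vehicle that crosses a corridor in correlated wind. The wind may have an unknown, smooth effect on a constrained variable such as tilt. Retreating takes time, so a worst-case filter has to certify the way back for winds close to the strongest possible. Such winds are very rare, and it seems that a probabilistic filter could ignore them. We show that in a long corridor it cannot.

For this system, in the limit described in the abstract:

- We determine the exact exponent of the exploration time without risk, and attain it with a certainty-constrained filter (Theorem 1).
- We show that in long corridors, every learner with risk $\delta$ arrives before seeing a nearly worst-case wind with probability at most $\delta+o(1)$ (Theorem 2).
- We show that a fixed risk $\delta<1/2$ reduces the exponent by a factor of at most four. It leaves the exponent unchanged in short and in long corridors, and reduces it in an intermediate range (Theorem 4).
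- We show that the sampled terminal set expansion, with exact reachable sets and a fixed horizon, is far from optimal in long corridors (Theorem 5).

## 2 Background

### 2.1 Dynamics Modeling

Frauenknecht et al. (2026) consider systems
$$s_{t+1}=\mu(s_t,a_t)+L(s_t,a_t)W_t,$$
where the noise scale $L$ is diagonal and the zero-mean noise $W_t$ lies in a Euclidean ball. Their Assumption 5 makes $\mu$ twice continuously differentiable, and $\nabla\mu$ and $L$ Lipschitz. Their Assumption 1 provides an invariant region in which the model is initially certain.

We take the $W_t$ independent, with density proportional to $e^{-\omega\|\cdot\|^2/2}$ on the unit ball of $\mathbb R^n$, for some $\omega\ge0$. This covers uniform noise and, after rescaling, the truncated Gaussian noise of their reachable set experiment.

### 2.2 Predictive Safety Filtering

A robust predictive safety filter searches for an $N$-step feedback plan whose first action is closest to the agent's proposal. The plan's reachable sets $\mathcal R_{0|t}=\{s_t\},\dots,\mathcal R_{N|t}$ must satisfy the constraints, and the last must lie in a terminal set. UPSi also confines them to the certain set. It enlarges the initial terminal set $\mathbb T^0$ by a *sampled expansion*, which adds the predicted sets of feasible plans started at visited states.

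## 3 Related Work

Predictive safety filters go back to Wabersich and Zeilinger (2018), and Koller et al. (2018) combine ellipsoidal tubes with learned models. Our upper bounds use two established ideas. One is to grow a safe set by Lipschitz extrapolation (Sui et al., 2015; Turchetta et al., 2016). The other is to keep a way back (Moldovan and Abbeel, 2012).

The closest finite-time guarantees for stochastic dynamics restrict the role of rare transitions. Roderick et al. (2021) obtain polynomial sample complexity in finite MDPs, assuming a minimum transition probability and polynomial travel times within communicating sets. Prajapat et al. (2025) learn continuous dynamics safely, down to a tolerance that is bounded below in terms of the noise magnitude.

Prajapat et al. also give a lower bound by reduction from Gaussian process bandits, which measures the cost of estimation. Saligrama (2026) proves linear regret for controllers that must be safe under several models at once. Zuo et al. (2026) prove regret lower bounds for finite MDPs with step-wise constraints. We too use the standard device of environments that the learner cannot tell apart in time. In our system, however, estimation is easy, and the cost comes from the order in which states can be visited.

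The $\exp(-c\log^2(1/r))$ law for small values of geometrically weighted sums is classical (de Bruijn, 1948; Dunker et al., 1998), and we reprove the estimates we need. Our contribution is to determine when a safe learner has to wait for such an event.

## 4 Problem Setting

The state $s=(x,y,v)\in\mathbb R\times[-1,1]\times\mathbb R^{n-2}$, with $n\ge3$, consists of a position, a wind and a constrained variable.

**Assumption 1 (Corridor).** Let $\rho=e^{-\lambda}\in(0,1)$ and write $W_t=(W^x_t,U_t,W^v_t)$. The system starts at $s_0=0$ and follows
$$x_{t+1}=x_t+a_t,\qquad y_{t+1}=\rho y_t+(1-\rho)U_t,\qquad v_{t+1}=f(x_t,y_t)+\tfrac18W_t^v, \tag{1}$$
with $|a_t|\le1$. The state constraint is $\|v\|\le1$.

**Assumption 2 (Unknown term).** Only $f$ is unknown. For a known $\ell\ge1$, it belongs to the class $\mathcal F_\ell$ of $C^2$ maps on $\mathbb R\times[-1,1]$ that vanish for $x\le0$, satisfy $\|f\|\le3$, and have a Jacobian that is $\ell$-Lipschitz in the Frobenius norm.

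This system has the form of Section 2.1, with constant $L$ and with $x\le0$ as the initially certain region. A *learner* is any randomized rule for choosing actions from past states. We write $P_f$ for probabilities under $f$, so $P_0$ refers to $f=0$. For an integer $D\ge1$, the arrival time is $T=\min\{t:x_t\ge D\}$.

**Definition 1 (Exploration time).** A learner is *$\delta$-safe* if $P_f(\|v_t\|>1\text{ for some }t)\le\delta$ for every $f\in\mathcal F_\ell$. For $0\le\delta<1/2$, let $M_\delta$ be the least $M$ such that some $\delta$-safe learner has $P_0(T\le M)\ge1/2$.

The condition $\delta<1/2$ excludes only what a coin toss achieves: a learner could drive blindly with probability $1/2$. Progress is required only for $f=0$, which strengthens the lower bounds. The learners we construct are equally fast for every $f\in\mathcal F_\ell$ with $\|f\|\le1/4$.

Unless stated otherwise, constants depend only on $n,\lambda,\omega$. Limits are taken with these parameters and $\delta$ fixed, and with
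$$\ell\to\infty,\qquad D/\sqrt{\log\ell}\to\infty,\qquad D\le\ell. \tag{2}$$

## 5 Exploration Time of Safe Learners

We treat worst-case safety in Section 5.1, learners that accept risk in Sections 5.2 and 5.3, and the terminal set in Section 5.4. Assumptions 1 and 2 hold throughout, and all proofs are in Appendix A.

The gap to the strongest wind, and the first time this gap is at most $r$, are
$$\varepsilon_t=1-y_t,\qquad \sigma_r=\min\{t:\varepsilon_t\le r\}.$$

### 5.1 Worst-Case Safety

The gap can shrink by a factor $\rho$ per step. A retreat of $D$ steps therefore has to be certified for gaps of order $\rho^D$. Smoothness extends each observation by a distance of order $\ell^{-1/2}$, so smaller gaps never have to be observed. The larger of these two scales determines the exploration time.

**Theorem 1 (Exploration time without risk).** *Let*
$$\Gamma=\frac{n+1}{4\lambda}\min\{\lambda D,\tfrac12\log\ell\}^2 .$$
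*In the limit (2), $\log M_0=(1+o(1))\Gamma$. For all $D$ and $\ell$, a certainty-constrained filter with horizon one achieves*
$$\log M_0\le\Gamma+O\big(k\log(2+k)+\log(2D\ell)\big),\qquad k=\min\{D,\log\ell\}.$$

The certain set of this filter comes from smoothness, so it needs no assumption on ensemble calibration. With a simulator, the same certificate would need only $O(D\ell)$ queries, on a grid.

### 5.2 Long Corridors

Consider a hazard that begins at very strong winds near the start, and at gradually weaker winds further along. Smoothness surrounds it with a thin band in which the learner would be warned. If the boundary is tilted slowly enough, the learner's motion has little influence on how it is crossed. The first crossing is then likely to skip the band.

**Theorem 2 (Nearly worst-case winds must be observed).** *Let $r\in(0,1]$, let $j\ge2$ be an integer, and let $D\ge2j$. Put $\kappa=2(\log(1/r)+2)/D$ and $\nu=n+2\omega$, and suppose that $(\lambda-2\kappa)j\ge\log(4j/r)$. Then every $\delta$-safe learner satisfies*
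$$P_0(T<\sigma_r)\le\delta+\frac{2C_0\,j^2\,e^{\nu(2\kappa j^2+3)}}{r\sqrt\ell}, \tag{3}$$
*where $C_0$ is an absolute constant. In particular, if $\ell\to\infty$, $D/\log^2\ell\to\infty$, and $r=\ell^{-1/2+\eta}$ with fixed $\eta\in(0,1/2)$, then $P_0(T<\sigma_r)\le\delta+o(1)$.*

*The same holds for any position dynamics $x_{t+1}=F(s_t,a_t,W_t)$ with $|x_{t+1}-x_t|\le1$. It also holds if the state is reset to $0$, after the constraint is checked, at times fixed in advance.*

For slowly varying wind, the cost is exponential in the correlation time $\theta=1/\lambda$.

**Corollary 3 (Slow wind).** *Fix $n$, $\omega$ and $\delta<1/2$. If $\theta\to\infty$, $D\ge\theta^3$ and $\ell\ge\theta^5$, then $M_\delta\ge(\frac12-\delta-o(1))\,e^{\theta/4}$.*

### 5.3 The Value of Accepting Risk

**Theorem 4 (Exploration time with risk).** *Fix $\delta\in(0,1/2)$. In the limit (2):*

*(a) We have $M_\delta\ge M_0^{1/4-o(1)}$. If $\lambda D\le\frac14\log\ell$, then $M_\delta=M_0^{1-o(1)}$.*

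*(b) If $D/\log^2\ell\to\infty$, then $M_\delta=M_0^{1-o(1)}$.*

*(c) If $\frac1{2\lambda}\log\ell\le D\le\log^{2-\eta}\ell$ for a fixed $\eta\in(0,1)$, then*
$$M_\delta\le M_0^{\beta_n^2+o(1)},\qquad \beta_n=\frac{n+7}{2n+6}<1 .$$

Part (c) shows that the other two parts are close to sharp. Since $\beta_n^2\to1/4$, the power in (a) cannot be raised uniformly in $n$. Likewise, $\log^2\ell$ in (b) cannot be replaced by a smaller power of $\log\ell$.

The learner in (c) waits at a distance from the frontier. It approaches only while a gust develops along a narrow prescribed path, and turns back as soon as the gust deviates.

### 5.4 Terminal Set Expansion

**Theorem 5 (Cost of the sampled expansion).** *Let $f=0$ be known and let $\mathbb T^0\subseteq\{x\le0\}$. Suppose the terminal set grows only by adding the exact reachable sets of feasible $N$-step plans started at visited states. Then the filter is infeasible at every state with $x\ge D$ visited before time $\sigma_r$, where $r=2\rho^{D-N}$. For fixed $N$ and $D\to\infty$, reaching a feasible state with $x\ge D$ with probability $1/2$ takes at least $\exp\big(\frac{(n+1)\lambda}4D^2-O(D)\big)$ steps.*

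For fixed $\ell$, the filter of Theorem 1 needs only polynomially many steps in $D$, although it does not know $f$. Its terminal set is a control invariant subset of the certain set, computed directly and not assembled from past tubes.

## 6 Conclusion

In long corridors, worst-case treatment of the noise is optimal to leading order in the exponent, even against learners that accept a constant risk below $1/2$. The sampled terminal set expansion, with exact reachable sets, is the part that can be improved substantially. Probabilistic tubes can help at intermediate lengths, where we have bounded the optimal exponent but not determined it.

These results concern safety over the whole smoothness class, with a disturbance that the agent cannot influence and no resets on demand. They do not limit methods that rely on stronger prior knowledge. Our upper bounds also use that the position is noise-free.

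## A Proofs

Put
$$\alpha=\frac{n+1}2,\qquad \xi_t=1-U_t,\qquad \Lambda(r)=\frac{\alpha}{2\lambda}\log^2\frac1r .$$
Then $\varepsilon_{t+1}=\rho\varepsilon_t+(1-\rho)\xi_t$ and $0<\varepsilon_t\le2$. Let $\mathcal G_t$ be generated by the learner's random seed and $W_0,\dots,W_{t-1}$. The positive constants $c,C$ may change from line to line.

**Lemma 6 (Noise estimates).**

*(i) The density of $U_t$ at $u\in[-1,1]$ lies between $c(1-|u|)^{\alpha-1}$ and $C(1-|u|)^{\alpha-1}$. Hence $P(\xi_t\le r)\le Cr^\alpha$, and each subinterval of $[-1,1]$ of length $l$ has probability at least $cl^\alpha$.*

*(ii) If $Z$ is a nonnegative linear combination of $j$ of the $\xi_t$, then $P(Z\le\tau R)\ge\tau^{\nu j}P(Z\le R)$ for all $\tau\in(0,1]$ and $R>0$.*

*(iii) Let $r\in(0,1)$ and $J=\lfloor\log(1/r)/\lambda\rfloor$. The event $\varepsilon_t\le r$ is empty for $t<J$. Otherwise it is contained in an event determined by $\xi_{t-J},\dots,\xi_{t-1}$ whose probability is at most*
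$$p(r)=\exp\big(-\Lambda(r)+C\log(1/r)\big).$$

*Proof.* (i) The density of $W_t$ is bounded above and below on the ball. The slice at height $u$ has volume proportional to $(1-u^2)^{(n-1)/2}$.

(ii) Contract the ball by the factor $\tau$ toward its point with $U=1$. This maps the ball into itself, multiplies $\xi$ by $\tau$, and multiplies volumes by $\tau^n$. Points move by at most $2(1-\tau)$, and the log-density is $\omega$-Lipschitz. The density therefore changes by a factor of at least $e^{-2\omega(1-\tau)}\ge\tau^{2\omega}$. Apply this map to each of the $j$ noise vectors.

(iii) We have $\varepsilon_t=\rho^t+(1-\rho)\sum_{k<t}\rho^k\xi_{t-1-k}$ and $r\le\rho^J$. So $\varepsilon_t\le r$ forces $t\ge J$ and $\xi_{t-1-k}\le\rho^{J-k}/(1-\rho)$ for all $k<J$. By (i), this has probability at most $C^J\rho^{\alpha J(J+1)/2}\le p(r)$. With scheduled resets, the same argument applies within each episode. ∎

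By (iii) and a union bound, a learner with $P_0(T\le M)\ge1/2$ satisfies
$$\tfrac12\le P_0(T<\sigma_r)+M\,p(r). \tag{4}$$

For a slope $\kappa>0$, define in the run with $f=0$
$$\Psi_t=\kappa x_t-\log\varepsilon_t,\qquad t_u=\min\{t:\Psi_t>u\}.$$

**Lemma 7 (Hidden hazards).** *There is an absolute constant $C_0$ with the following property. Let $r\in(0,1]$, $0<\kappa\le1/r$, $w:=C_0/(r\sqrt\ell)\le1$ and $u\ge\log(1/r)+2$. Every $\delta$-safe learner satisfies*
$$P_0(t_u<\sigma_r,\ \Psi_{t_u}\ge u+w)\le\delta. \tag{5}$$
*If also $u\le\kappa D-1$, then*
$$P_0(T<\sigma_r)\le\delta+P_0(\mathcal W_u),\qquad \mathcal W_u:=\{t_u<\sigma_r,\ \Psi_{t_u}<u+w\}. \tag{6}$$

*Proof.* Let $\psi(\varepsilon)=-\log\varepsilon$ for $\varepsilon\ge r$, and continue $\psi$ to $[0,r]$ by its second-order Taylor polynomial at $r$. Then $\psi$ is $C^2$, with $\psi\le\log(1/r)+\frac32$, $|\psi'|\le2/r$ and $|\psi''|\le1/r^2$.

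Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $f_u$ have first component
$$3\chi\Big(\frac{\kappa x+\psi(1-y)-u}{w}\Big)$$
and all other components zero. It vanishes for $x\le0$. The Hessian of the first component has norm at most
$$\frac{3\|\chi''\|_\infty(\kappa^2+4/r^2)}{w^2}+\frac{3\|\chi'\|_\infty}{r^2w}\le\frac{C_0^2}{r^2w^2}=\ell,$$
where $C_0^2=15\|\chi''\|_\infty+3\|\chi'\|_\infty$. Thus $f_u\in\mathcal F_\ell$.

Run the learner under $0$ and under $f_u$ with the same seed and noise. On the event in (5), $f_u$ vanishes at every state before time $t_u$, so the two runs have the same states through time $t_u$. At that time $\|f_u\|=3$, so the next state of the second run violates the constraint. This proves (5).

If $u\le\kappa D-1$ and $T<\infty$, then $\Psi_T\ge\kappa D-\log2>u$. Hence $t_u\le T$, and (6) follows. ∎

**Lemma 8 (The wind outruns a retreat).** *Let $D$ exceed a suitable constant, and put $r=e^4\rho^D$ and $w=C_0/(r\sqrt\ell)$.*

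*(i) If $2wD\le1$, every $0$-safe learner has $P_0(T<\sigma_{r/\rho})=0$.*

*(ii) If $2<Q\le1/w$, every $\delta$-safe learner has*
$$P_0(T<\sigma_r)\le\delta+2\nu/Q+C(QwD^2/r)^\alpha .$$

*Proof.* Take $\kappa=\lambda-1/D$ and $u=\lambda D-2$. Then $u=\log(1/r)+2=\kappa D-1$, and Lemma 7 applies. Define
$$\bar\Psi_t=\kappa x_t-\log(\rho\varepsilon_{t-1}),\qquad A_t=\frac{\rho\varepsilon_{t-1}}{1-\rho}.$$
Both are $\mathcal G_{t-1}$-measurable, and
$$\Psi_t=\bar\Psi_t-\log(1+\xi_{t-1}/A_t),\qquad \bar\Psi_t\ge\Psi_{t-1}+1/D. \tag{7}$$

(i) Suppose that $t_u<\sigma_{r/\rho}$ with positive probability. By (5), almost surely on this event $\Psi_{t_u}<u+w$. Also $\varepsilon_{t_u+1}>r$, and (7) gives $\bar\Psi_{t_u+1}>u+2w$. With positive conditional probability, $\xi_{t_u}$ is so small that $\Psi_{t_u+1}\ge u+2w$. In that case $t_{u+w}=t_u+1<\sigma_r$, which contradicts (5) at the threshold $u+w$. Since $t_u\le T$, the claim follows.

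(ii) We bound $P_0(\mathcal W_u)$ by splitting according to the value of $\bar\Psi_t$ at $t=t_u$.

First consider the event $\{t\le t_u,\ \bar\Psi_t>u+Qw\}\in\mathcal G_{t-1}$, and put $\Delta=\bar\Psi_t-u$. By (7), $\Psi_t>u$ means $\xi_{t-1}<A_t(e^\Delta-1)$, and $\Psi_t\ge u+w$ means $\xi_{t-1}\le A_t(e^{\Delta-w}-1)$. The ratio of these bounds is
$$1-\frac{1-e^{-w}}{1-e^{-\Delta}}\ge1-\frac2Q.$$
Lemma 6(ii) therefore gives, on this event,
$$P_0(u<\Psi_t<u+w\mid\mathcal G_{t-1})\le\frac{2\nu}Q\,P_0(t_u=t\mid\mathcal G_{t-1}).$$
Summed over $t$, this case contributes at most $2\nu/Q$.

Next consider the event $\{t\le\min(t_u,\sigma_r),\ u<\bar\Psi_t\le u+Qw\}\in\mathcal G_{t-1}$. On it, $\varepsilon_{t-1}>r$ and
$$P_0(\Psi_t>u\mid\mathcal G_{t-1})\le C(Qw\varepsilon_{t-1})^\alpha .$$
With conditional probability at least $c(\varepsilon_{t-1}/D)^{2\alpha}$, both $\xi_{t-1}$ and $\xi_t$ are at most $\rho^2\varepsilon_{t-1}/(2D)$. Then $\varepsilon_{t+1}\le\rho^2\varepsilon_{t-1}(1+1/D)$, so for any action
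$$\Psi_{t+1}\ge\bar\Psi_t-\kappa+\lambda-1/D=\bar\Psi_t>u.$$
Consequently,
$$P_0(\Psi_t>u\mid\mathcal G_{t-1})\le C(QwD^2/r)^\alpha\,P_0(t_u\in\{t,t+1\}\mid\mathcal G_{t-1}).$$
The probabilities $P_0(t_u\in\{t,t+1\})$ sum to at most $2$. Now apply (6). ∎

**Proof of Theorem 2.** Put $g=1/j$ and $u_0=\kappa D-2=2\log(1/r)+2$. Since $D\ge4$, we have $\kappa\le1/r$. We may assume $w=C_0/(r\sqrt\ell)\le g$, because otherwise (3) is trivial.

*Reduction to counting.* Let
$$\zeta=\min\{t_{u_0+g},\sigma_r\},\qquad V=\#\{t<\zeta:\Psi_t>u_0\}.$$
Take the $K=\lfloor g/w\rfloor\ge g/(2w)$ thresholds $u_i=u_0+iw$ with $0\le i<K$. Inequality (6) holds for each. On $\mathcal W_{u_i}$, the time $t_{u_i}$ is counted by $V$, and $\Psi_{t_{u_i}}\in(u_i,u_i+w)$. These intervals are disjoint, so at most $V$ of the events occur. Averaging (6) gives
$$P_0(T<\sigma_r)\le\delta+2wj\,E_0V. \tag{8}$$

*Bounding the count.* A time $t$ counted by $V$ has $\varepsilon_t>r$, so $\kappa x_t>u_0+\log r=\kappa D/2$. Hence $x_t>j$ and $t>j$. For $t>j$, write
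$$\varepsilon_t=\rho^j\varepsilon_{t-j}+Z_t,\qquad Z_t=(1-\rho)\sum_{k<j}\rho^k\xi_{t-1-k}.$$
The variable $Z_t$ is independent of $\mathcal G_{t-j}$. Define the $\mathcal G_{t-j}$-measurable quantities
$$R_t=e^{\kappa(x_{t-j}+j)-u_0},\qquad B_t=\{t-j<\zeta,\ R_t>r\}.$$
If $t$ is counted, then $r<\varepsilon_t<e^{\kappa x_t-u_0}\le R_t$. So $B_t$ occurs and $Z_t\le R_t$.

Let $\tau=(1-g)e^{-2\kappa j-g}$. The hypothesis on $j$ gives $2\rho^j\le\frac12gre^{-2\kappa j}<gre^{-2\kappa j-g}$. On $B_t\cap\{Z_t\le\tau R_t\}$, it follows that
$$\varepsilon_t<e^{-2\kappa j-g}R_t=e^{\kappa(x_{t-j}-j)-u_0-g}\le e^{\kappa x_t-u_0-g}.$$
Thus $\Psi_t>u_0+g$ and $t-j<\zeta\le t$, whatever the learner did in between. By Lemma 6(ii),
$$P_0(t\text{ is counted})\le\tau^{-\nu j}P_0(t-j<\zeta\le t).$$
Summing over $t$ and using $(1-1/j)^{-j}\le e^2$, we get $E_0V\le j\,e^{\nu(2\kappa j^2+3)}$. With (8), this proves (3).

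*The limit.* For $r=\ell^{-1/2+\eta}$, take $j=\lceil\log\ell/\lambda\rceil$. Then $\kappa j\to0$ and $\kappa j^2=o(\log\ell)$. The hypotheses hold for large $\ell$, and the last term of (3) is $\ell^{-\eta+o(1)}$.

*Extensions.* This proof and Lemma 7 use the position dynamics only through the speed bound. With scheduled resets, a counted time has $x_t>j$, so no reset occurred in the preceding $j$ steps. For such times the argument is unchanged. ∎

**Proof of Corollary 3.** Apply (3) with $r=1/2$ and $j=\lceil2\theta\log\theta\rceil$. Then $\kappa j^2\to0$, the hypotheses hold for large $\theta$, and $j^2/\sqrt\ell\to0$. Hence $P_0(T<\sigma_{1/2})\le\delta+o(1)$.

The squared coefficients of the $U_k$ in $y_t$ sum to at most $(1-\rho)/(1+\rho)\le1/(2\theta)$. Hoeffding's inequality gives $P(y_t\ge1/2)\le e^{-\theta/4}$. A union bound as in (4) finishes the proof. ∎

We turn to the upper bounds. Put $h=1/\lceil112\sqrt\ell/\rho\rceil$ and $d(y)=1-|y|$. The smallest possible value of $d(y_{t+1})$, given $y_t$, is $\rho\,d(y_t)$.

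For a continuous nondecreasing function $\gamma:[0,D]\to[0,\rho/4]$, define
$$\Omega_b=\{x\le0\}\cup\{0<x\le b,\ d(y)\ge\gamma(x)\}.$$
Our learners work in phases $b=0,h,2h,\dots,D$. The *targets* of phase $b$ form a maximal $h$-separated subset of $\{y:d(y)\ge\max(\gamma(b),h)\}$. There are $O(D/h^2)$ targets in total. A *sample* for a target $y^*$ is a time with $x_t=b$ and $|y_t-y^*|\le h$. It *passes* if $\|v_{t+1}\|\le3/8$. If $\|f\|\le1/4$, every sample passes.

**Lemma 9 (Certain set).** *Let $f\in\mathcal F_\ell$. If every target of every phase before $b$ has a passing sample, then $\|f\|\le3/4$ on $\Omega_b$. In particular, no step from $\Omega_b$ violates the constraint.*

*Proof.* In each coordinate direction, a step of length $\ell^{-1/2}$ with a suitable sign stays in the domain of $f$. Taylor's formula then bounds each partial derivative by $6\sqrt\ell+\frac12\sqrt\ell\le7\sqrt\ell$.

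A point of $\Omega_b$ with $x>0$ has $b'<x\le b'+h$ for some phase $b'<b$, and $d(y)\ge\gamma(b')$. Its wind is within $2h$ of a target of phase $b'$. So the point is within $1$-norm distance $4h$ of a passing sample, where $\|f\|\le1/2$. Finally, $28h\sqrt\ell\le1/4$. ∎

**Lemma 10 (Reaching a target by chance).** *There is a constant $k_0$ with the following property. Let $0<\gamma_0\le\rho/4$ and $d(y^*)\ge\gamma_0$, and let the integer $m$ satisfy $3\rho^m\le(1-\rho)\gamma_0$. From any initial wind, with probability at least*
$$\exp\big(-\Lambda(\gamma_0)-C(m\log 2m+\log(1/h))\big),$$
*we have $d(y_t)\ge\gamma_0/\rho$ for $k_0\le t\le k_0+m+1$, and $|y_{k_0+m+2}-y^*|\le h$.*

*Proof.* By symmetry, let $y^*\ge0$. Put $q=y^*(1-\gamma_0/\rho)/(1-\gamma_0)$. Then $0\le q\le1-\gamma_0/\rho$ and $0\le y^*-\rho q\le1-\rho$. Choose $k_0$ with $\rho^{k_0}\le1/16$, and prescribe the noise as follows.

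1. For $k_0$ steps, require $U\in[-\frac38,-\frac18]$. This brings the wind into $[-\frac12,0]$.
2. Index the next $m$ steps backward by $k=m-1,\dots,0$. Require $U\in[q-l_k,q]$, where $l_k=\frac12\min\{1,\gamma_0\rho^{-k}/m\}$. The wind stays in $[-\frac12,q]$. It ends at a value $y$ with $q-y\le\frac32\rho^m+\frac12(1-\rho)\gamma_0\le(1-\rho)\gamma_0$.
3. The number $u=q+\rho(q-y)/(1-\rho)$ lies in $[0,1]$. Require $U\in[u-h,u]$, which puts the wind in $[q-h,q]$.
4. The number $u'=(y^*-\rho q)/(1-\rho)$ lies in $[0,1]$. Require $U\in[u'-h,u']$, which puts the wind in $[y^*-h,y^*]$.

On $[-\frac12,q]$ we have $d\ge\gamma_0/\rho$, as required. By Lemma 6(i), these events have joint probability at least $c^{k_0+m+2}h^{2\alpha}\prod_kl_k^\alpha$. With $L=\log(m/\gamma_0)$, we have $\sum_k(L-\lambda k)_+\le L^2/(2\lambda)+L$. Since $\log(1/\gamma_0)\le\lambda m$, the stated bound follows. ∎

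**Proof of Theorem 1.** *Lower bound.* Fix a small $\eta>0$ and put $D'=\min\{D,\lfloor(\frac12-\eta)\log\ell/\lambda\rfloor\}$. Reaching $D$ requires reaching $D'$. For $r=e^4\rho^{D'}$ we have $r\sqrt\ell\ge\ell^\eta$, so Lemma 8(i) applies to $D'$ for large $\ell$. By (4),
$$\log M_0\ge\Lambda(r/\rho)-O(D')=\tfrac{\alpha\lambda}2D'^2-O(D').$$
Letting $\eta\to0$ gives $\log M_0\ge(1-o(1))\Gamma$.

*The filter.* Choose $\gamma(x)=\frac14\rho^{D+1-x}$ if $\lambda D\le\frac12\log\ell$, and $\gamma\equiv0$ otherwise. In both cases $\gamma(x-1)=\rho\gamma(x)$. From any point of $\Omega_b$ with $x\ge0$, moving to $\max(x-1,0)$ therefore keeps the state in $\Omega_b$ for all noise values.

In phase $b$, the agent proposes $a=\min(1,b-x)$. The filter applies the closest action for which all successors lie in $\Omega_b$. Such an action exists and keeps $x\ge0$. A phase $b<D$ ends when all its targets have passing samples, and phase $D$ continues forever. By Lemma 9, this learner is $0$-safe.

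*Running time.* The filter does not intervene while $d(y_t)\ge\gamma(b)/\rho$. In the first case, apply Lemma 10 with $\gamma_0=\gamma(b)$ and $D\le m\le D+O(1)$. On the event of that lemma, the agent reaches $x=b$ and obtains a sample for the chosen target. Here $\Lambda(\gamma_0)\le\Gamma+O(D)$.

In the second case, the filter never intervenes, and the agent is at $x=b$ after at most $D$ steps. Apply Lemma 10 with $\gamma_0=h$ and $m=O(\log2\ell)$. Here $\Lambda(h)=\Gamma+O(\log2\ell)$.

In both cases, each block of $O(D+\log2\ell)$ steps samples a given target with at least the conditional probability in Lemma 10. Sum the expected waiting times over the $O(D/h^2)$ targets and apply Markov's inequality. This gives the stated bound, whose error term is $o(\Gamma)$ under (2). ∎

**Lemma 11 (A learner that uses risk).** *Fix $\eta\in(0,1)$ and $\beta\in(\beta_n,1)$. Let $\ell\to\infty$ with $D\le\log^{2-\eta}\ell$. There is an $o(1)$-safe learner with $\log E_fT\le(\beta^2+o(1))\Lambda(h)$ for every $f\in\mathcal F_\ell$ with $\|f\|\le1/4$.*

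*Proof.* Put $H=\log(1/h)$ and
$$\kappa=H^{-1+2\eta/3},\qquad I=\lceil H^{1-\eta/3}\rceil,\qquad \vartheta=\frac{\kappa}{6I},\qquad \gamma(x)=h^\beta e^{\kappa x}.$$
Then $\kappa I\sim H^{\eta/3}$ and $\rho^{-I}=h^{-o(1)}$. Also $\gamma(x)=h^{\beta+o(1)}$ uniformly on $[-I,D+I]$.

*The learner.* Each target gets one *mission*. The learner rests at $x=0$ for $\lceil H/\lambda\rceil$ steps, moves to a waiting position $b'$, obtains a sample, and returns to $0$. After each phase, it waits one step and checks the samples. If one has failed, or if the phase was the last, it stays at $0$ forever.

Consider a target $y^*$ of phase $b$, and put $z=d(y^*)$. If $z\ge\gamma(b+I)$, the target is *far*. The learner then waits at $b'=b$ until it has a sample.

Otherwise the target is *near*, and $b'=b-I$. By symmetry, let $y^*=1-z$. Define
$$\mathcal Z_0=[z,z+h],\qquad \mathcal Z_1=[z,z+\tfrac h2],\qquad \mathcal Z_i=[z-(2i+1)\vartheta z,\ z-2i\vartheta z]\quad(2\le i\le I).$$
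The learner waits until $\rho^I\varepsilon_t\in\mathcal Z_I$ and then starts an *excursion* in stage $I$. In stage $i\ge1$, it is at $x_t=b-i$ and moves one unit forward. It enters stage $i-1$ if $\rho^{i-1}\varepsilon_{t+1}\in\mathcal Z_{i-1}$. Otherwise it retreats at full speed to $b'$ and waits again. Stage $0$ yields the sample and is followed by the same retreat.

Call a time with $x_t>0$ and $d(y_t)<\gamma(x_t)$ an *exit*. By Lemma 9, there is no violation without an exit. Until the learner stops, its motion depends only on the wind. It therefore suffices to bound the probability of an exit when all missions are run.

*Progress of an excursion.* We have $\rho^{i-1}\varepsilon_{t+1}=\rho^i\varepsilon_t+(1-\rho)\rho^{i-1}\xi_t$. The learner advances if the last term lies in the following interval.

- For $i\ge3$, it is an interval of length $\vartheta z$ inside $[\vartheta z,3\vartheta z]$.
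- For $i=2$, it is an interval of length $h/2$ with left endpoint in $[4\vartheta z,5\vartheta z]$.
- For $i=1$, the interval $[0,h/2]$ suffices.

For large $\ell$, the corresponding values of $\xi_t$ lie in $[0,1]$. By Lemma 6(i), the three probabilities are at least $c(\vartheta z\rho^{1-i})^\alpha$, $ch(\vartheta z)^{\alpha-1}$ and $ch^\alpha$. Since $h\le z$, each entry into stage $i$ leads to stage $0$ in the same excursion with conditional probability at least
$$\pi_i=(h/z)^{\alpha+1}\prod_{k<i}c(\vartheta z\rho^{-k})^\alpha .$$
A mission therefore enters stage $i$ at most $1/\pi_i$ times in expectation.

*Exits during excursions.* Suppose stage $i$ is entered at time $t$. For $0\le m\le i$ we have $\varepsilon_{t+m}\ge\min\mathcal Z_i$. This minimum is at least $\gamma(b)$ for $i\le1$, and at least $(1-\kappa/2)z\ge\gamma(b-1)$ for $i\ge2$. Also $y_t\ge0$, so $1+y_{t+m}\ge\rho^{I+1}>\gamma(b)$ for $m\le I+1$. In particular, time $t$ is not an exit.

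Now suppose $i$ is the last stage of the excursion. The excursion ends by time $t+I+1$, and the position stays at most $\min(b,b-i+1)$. By the bounds just given, an exit at time $t+m$ requires $m\ge i+1$. At such times $x_{t+m}\le b-i$, so an exit forces
$$\varepsilon_{t+m}<\gamma(b-i)\le ze^{-\kappa i}.$$
This bounds each of the last $i+1$ noise values, all of which are independent of $\mathcal G_t$. Hence the conditional probability that $i$ is the last stage and an exit follows in this excursion is at most
$$q_i=(I+1)\prod_{k\le i}C(ze^{-\kappa i}\rho^{-k})^\alpha .$$
Therefore
$$\frac{q_i}{\pi_i}\le C(I+1)(z\rho^{-I})^\alpha\Big(\frac zh\Big)^{\alpha+1}\Big(\frac{Ce^{-\kappa i}}\vartheta\Big)^{\alpha i}.$$
The logarithm of the last factor is at most $\alpha\log^2(C/\vartheta)/(4\kappa)=o(H)$, uniformly in $i$. Thus $\sum_iq_i/\pi_i\le h^{\alpha\beta+(\alpha+1)(\beta-1)-o(1)}$.

There are at most $h^{\beta-2-o(1)}$ near targets. The total probability of an exit during an excursion is at most
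$$h^{(2\alpha+2)\beta-(\alpha+3)-o(1)}.$$
This tends to zero because $\beta_n=(\alpha+3)/(2\alpha+2)$.

*Duration of a mission.* We claim that its expectation is at most
$$\exp\big(\Lambda(\gamma(b'+I))+O(H\log H)\big). \tag{9}$$
For a far target, this follows from Lemma 10 with $\gamma_0=\gamma(b+I)$ and $m=O(H)$.

For a near target, the interval $\rho^{-I}\mathcal Z_I$ has length at least $2h$. Apply Lemma 10 to the wind whose gap is its midpoint, with $\gamma_0=\rho^{-I}z/2$. From any state, the expected wait for an excursion is then at most $\exp(\Lambda(\rho^{-I}z)+O(H\log H))$. The expected number of excursions is at most $1/\pi_I$, and
$$\log\frac1{\pi_I}=\alpha\sum_{k<I}\Big(\log\frac1z-\lambda k\Big)+O(H\log H)=\Lambda(z)-\Lambda(\rho^{-I}z)+O(H\log H).$$
Since $z\ge\gamma(b)=\gamma(b'+I)$, this proves (9).

*Exits outside excursions.* At these times $x_t\le\max(b',0)$, so an exit requires $b'>0$ and $d(y_t)<\gamma(b')$. By Lemma 6(iii) and symmetry, it forces an event of probability at most $2p(\gamma(b'))$ for the last $J\le H/\lambda$ noise values. Because of the initial rest, the mission was already running at time $t-J$, which is an event in $\mathcal G_{t-J}$.

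Summing over $t$, the probability of such an exit during the mission is at most $2p(\gamma(b'))$ times (9). This product is at most
$$\exp\big(\Lambda(\gamma(b'+I))-\Lambda(\gamma(b'))+O(H\log H)\big)\le\exp(-cH^{1+\eta/3}),$$
which remains $o(1)$ after summing over all $O(D/h^2)$ missions.

Finally, $\gamma(b'+I)\ge h^\beta$, and a sample in phase $D$ is an arrival. Summing (9) over the missions gives the bound on $E_fT$. ∎

**Proof of Theorem 4.** We use $M_\delta\le M_0$ and Theorem 1 throughout.

(a) Fix a small $\eta>0$. Apply Lemma 8(ii) to $D'=\min\{D,\lfloor(\frac14-\eta)\log\ell/\lambda\rfloor\}$ with $Q=\ell^\eta$. Since $r^2\sqrt\ell\ge\ell^{2\eta}$, we get $P_0(T<\sigma_r)\le\delta+o(1)$. Using (4) and letting $\eta\to0$,
$$\log M_\delta\ge(1-o(1))\frac{n+1}{4\lambda}\min\{\lambda D,\tfrac14\log\ell\}^2 .$$
The right side is at least $(\frac14-o(1))\Gamma$, and equals $(1-o(1))\Gamma$ if $\lambda D\le\frac14\log\ell$.

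(b) Theorem 2 and (4) give $\log M_\delta\ge\Lambda(\ell^{-1/2+\eta})-O(\log\ell)$ for every fixed small $\eta>0$. Here $\Gamma=\Lambda(\ell^{-1/2})$, so the claim follows as $\eta\to0$.

(c) Here $\Lambda(h)=(1+o(1))\Gamma$. Apply Lemma 11 and Markov's inequality, and let $\beta$ decrease to $\beta_n$. ∎

**Proof of Theorem 5.** Fix a time, and let $\varepsilon_*$ be the smallest gap seen up to it. For a state $s$, write $x(s)$ for its position and $\varepsilon(s)$ for its gap. We claim that every state $s$ with $x(s)>0$ in a reachable set of a feasible plan started by that time satisfies
$$\varepsilon(s)\ge\varepsilon_*\,\rho^{N-x(s)}. \tag{10}$$
We use induction on the starting time $t$ of the plan. By the induction hypothesis and $\mathbb T^0\subseteq\{x\le0\}$, inequality (10) holds on the part of the current terminal set with $x>0$.

Let $s\in\mathcal R_{k|t}$. Continue the plan from $s$ with $U=1$ at every step. This leads to a state $s'$ in the current terminal set with
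$$\varepsilon(s')=\rho^{N-k}\varepsilon(s),\qquad x(s')\ge x(s)-(N-k).$$
If $x(s')>0$, then (10) for $s'$ gives (10) for $s$. If $x(s')\le0$, then $k\le N-x(s)$, and $\varepsilon(s)\ge\rho^k\varepsilon_t\ge\varepsilon_*\rho^{N-x(s)}$. This proves the claim.

For a feasible visited state with $x\ge D$, inequality (10) gives $\varepsilon_*\le2\rho^{D-N}$. The bound on the number of steps follows from Lemma 6(iii) and a union bound. ∎
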